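\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\ev}{\mathbf{e}}
\newcommand{\nv}{\mathbf{n}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dist}{dist}

\title{On the Random Periods of Gradient Descent with Vanishing\\ Weight Decay on Generic Analytic Scale-Invariant Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

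\begin{document}
\maketitle

\begin{abstract}
Normalized networks trained with weight decay can alternate between long calm stretches and sudden destabilizations. We determine the law of this behavior for full-batch gradient descent in exact arithmetic on generic analytic scale-invariant losses, in any dimension. We let the product $\eta\lambda$ of the learning rate and the weight decay tend to zero, keeping the initial effective learning rate of order one. Although the algorithm is deterministic, its trajectory from any initialization with a density converges in law to an explicit Markov process. The sharpness at which a period begins fixes its length through a dilogarithm identity. Each destabilization then draws a new uniform random phase, independent of the initialization and of the past, and this phase selects the next minimum. Consequently, jumps of size independent of $\eta\lambda$ keep recurring, no equilibrium is reached in $\mathcal O(1/\eta\lambda)$ steps, and the limiting period lengths have a joint density.
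\end{abstract}

\section{Introduction}

Normalization layers make the loss invariant to rescaling the weights. A gradient step can then only lengthen the weight vector, whereas weight decay shortens it. One line of work argues that the two effects come into balance after $\mathcal O(1/\eta\lambda)$ steps, where $\eta$ is the learning rate and $\lambda$ is the weight decay~\cite{reconciling,wan}. Lobacheva et al.~\cite{periodic} observed something else, with both stochastic and full-batch gradients. Training converges, the norm slowly shrinks, the loss spikes, and training converges again to a substantially different minimum. This cycle repeats many times.

Their experiments raise three questions. Why do large destabilizations keep recurring? How long is a period? How is the next minimum chosen? The theory in~\cite{periodic} bounds the waiting time for a step of a given angular size. It assumes bounds on the gradients along the trajectory, and its upper bound covers cosine distances below $\eta\lambda$. Later work describes small oscillations at the stability threshold~\cite{lyu}, expresses that threshold through the weight norm~\cite{criticality}, and analyzes a single spike in linear models~\cite{gao}. These results do not describe the succession of large spikes.

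We answer the three questions for full-batch gradient descent in the limit $\eta\lambda\to0$. The loss is analytic and Morse--Bott, with a simple top Hessian eigenvalue at its minima. Manifolds of minima are allowed. The contributions are the following.
\begin{itemize}
\item We compute one period exactly (Theorem~\ref{thm:one}). From a regular starting point, and almost every point is regular, the sharpness overshoots the stability threshold by an amount that depends only on its starting value. We also obtain the amplitude of the emerging spike up to a factor $1+o(1)$.
\item Under a nondegeneracy condition, and for an initialization with a density, the whole sequence of periods converges in law to a Markov chain driven by independent uniform phases (Theorem~\ref{thm:markov}). This is the main result. It rules out an equilibrium on the time scale $1/\eta\lambda$ (Corollary~\ref{cor}).
\item The nondegeneracy condition holds almost surely after an arbitrarily small random analytic perturbation of the loss (Theorem~\ref{thm:generic}).
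\end{itemize}
Proofs are in Appendix~\ref{app:theory}. Appendix~\ref{app:compare} discusses earlier work and the origin of the tools.

\section{Background}
\label{sec:back}

Let $f:\R^d\setminus\{0\}\to\R$, $d\ge2$, satisfy $f(cx)=f(x)$ for $c>0$. Then $\langle\nabla f(x),x\rangle=0$ and $\nabla^2f(x)x=-\nabla f(x)$. The gradient and the Hessian are homogeneous of degrees $-1$ and $-2$.

We study $x_{t+1}=(1-\eta\lambda)x_t-\eta\nabla f(x_t)$. Define $\eps\approx2\eta\lambda$ by $e^{-\eps/2}=1-\eta\lambda$, and measure $x$ in units of $\sqrt{\eta/(1-\eta\lambda)}$. The update becomes
\begin{equation}\label{eq:gd}
x_{t+1}=e^{-\eps/2}\,T(x_t),\qquad T(x)=x-\nabla f(x).
\end{equation}
In these units the stability threshold for the top Hessian eigenvalue is $2$. We let $\eps\to0$ with a fixed density for $x_0$. This includes the case where $\eta$ and the initial density are fixed in the original units and $\lambda\to0$, because rescaling a density is continuous in total variation.

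As observed by Li and Arora~\cite{exponential}, the vector $\tilde x_t=e^{\eps t/2}x_t$ follows gradient descent with a growing step:
\begin{equation}\label{eq:exp}
\tilde x_{t+1}=\tilde x_t-e^{\eps t}\nabla f(\tilde x_t).
\end{equation}
A linear mode of curvature $z$ is therefore multiplied by $\prod_{s<t}(1-ze^{\eps s})$. The logarithm of its modulus is a Riemann sum for $\eps^{-1}(\Phi(ze^{\eps t})-\Phi(z))$, where
\[
\Phi(Z)=\int_0^1\log|1-rZ|\,\frac{dr}{r}=-\re\operatorname{Li}_2(Z).
\]
This function also appears in the analysis of quadratics in~\cite{clement}. On the positive axis, $\Phi$ decreases until $Z=2$ and then increases to infinity. For $0<z<2$ we define $D(z)$ and $L(z)$ by
\begin{equation}\label{eq:dilog}
\Phi(D(z))=\Phi(z),\quad D(z)>2,\qquad L(z)=\log\frac{D(z)}{z}.
\end{equation}
Both functions are strictly decreasing, and both are analytic away from $z=1$.

\section{Setup}

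\begin{assumption}\label{ass}
The loss $f$ is scale-invariant, nonconstant and real-analytic on $\R^d\setminus\{0\}$. It is Morse--Bott: each component of its critical set is a submanifold, and the Hessian is nondegenerate in the normal directions. At each point $p$ of the set $\M$ of local minimizers, the largest eigenvalue $z(p)$ of $\nabla^2f(p)$ is simple.
\end{assumption}

We call $z(p)$ the \emph{sharpness} and write $\ev$ for a corresponding unit eigenvector. Three objects are built from the map $T$ alone, that is, from training without weight decay.

\paragraph{The landing map.} Every orbit of $T$ converges to a critical point (Lemma~\ref{lem:conv}). We put $\Pi(x)=\lim_mT^m(x)$.

\paragraph{The amplitude.} Let $p\in\M$ have sharpness $z\in(0,2)\setminus\{1\}$, and put
\[
\mu_-=1-z,\qquad \mu_+=1-D(z)<-1,\qquad q=e^{-L(z)/2}p.
\]
Thus $q$ is the minimizer on the same ray with sharpness $D(z)$. The \emph{normal multipliers} at $p$ are the eigenvalues of $DT(p)$ on the normal space of $\M$. We call $p$ \emph{nonresonant} if no product of two or more of them, with repetitions allowed, has modulus $|\mu_-|$. Near an orbit converging to such a point there is an analytic Koenigs function $\psi$ with
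\[
\psi(Tx)=\mu_-\psi(x),\qquad \psi(x)=\langle x-\Pi(x),\ev\rangle+\mathcal O(\norm{x-\Pi(x)}^2),
\]
where $\mu_-$ and $\ev$ are evaluated at $\Pi(x)$. It measures the sharpest mode of the orbit.

\paragraph{The spike curve.} The strong unstable curve of $q$ has the analytic Poincar\'e parametrization
\begin{equation}\label{eq:W}
W_q(a)=\lim_{m\to\infty}T^m(q+a\mu_+^{-m}\ev),\qquad T(W_q(a))=W_q(\mu_+a),\qquad a\in\R.
\end{equation}

\begin{definition}
A point $x$ is \textbf{regular} if $\Pi(x)$ is a nonresonant minimizer with sharpness in $(0,2)\setminus\{1\}$, and $\psi(x)\ne0$.
\end{definition}

Under Assumption~\ref{ass}, the regular points form an open set of full measure (Lemma~\ref{lem:irr}).

\section{The limiting process and its mechanism}

Start from $X_0=x_0$ and $S_0=0$. Given a regular point $X_n$, set
\begin{equation}\label{eq:chain}
\begin{gathered}
p_n=\Pi(X_n),\qquad z_n=z(p_n),\qquad S_{n+1}=S_n+L(z_n),\qquad q_n=e^{-L(z_n)/2}p_n,\\
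X_{n+1}=W_{q_n}(a_n),\qquad a_n=\pm\,(D(z_n)-1)^{U_n}.
\end{gathered}
\end{equation}
Here $U_n$ is uniform on $[0,1)$ and the sign is fair. All these variables are independent of each other and of $x_0$.

One step of this Markov chain consists of the three phases identified in~\cite{periodic}. In phase $A$, training converges from $X_n$ to $p_n$, too quickly for weight decay to matter. In phase $B$, weight decay moves the weights along a ray from $p_n$ to $q_n$, which takes about $L(z_n)/\eps$ steps. In phase $C$, they leave along the spike curve.

The curve $W_q$ carries a whole circle of different orbits, indexed by $a$ modulo multiplication by $\mu_+$. The orbit that is taken depends on the fractional part of the logarithm of an exponentially small amplitude. A change of order $\eps$ in the landing sharpness moves this fractional part by an amount of order one. This is the source of the phases $U_n$. For the mechanism to repeat, the phase must in turn affect the next landing sharpness.

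\begin{definition}
A point $x_0$ is \textbf{admissible} if, almost surely, every $X_n$ is regular and, for every $n$, the function $a\mapsto z(\Pi(W_{q_n}(a)))$ has nonzero derivative at $a_n$. The loss is \textbf{nondegenerate} if almost every $x_0$ is admissible.
\end{definition}

The main difficulty lies in phase $B$. Flat modes can decay much more slowly than the sharpest one, so their squares can force it with terms exponentially larger than its linear prediction. An estimate by absolute values then cannot even locate the spike. We show that these terms cancel by summing them along a level curve of $\Phi$ in complex time.

\section{Theoretical results}

\subsection{The exact description of one period}

For an orbit of~\eqref{eq:gd} starting near a regular point, let $z_\eps(x_0)$ be the sharpness at the point of $\M$ nearest to $\tilde x_{\lceil\eps^{-1/2}\rceil}$. This function is holomorphic on a fixed complex neighborhood of the regular point, and it converges there to $z\circ\Pi$. Put
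\[
A_t(x)=e^{-\eps t/2}\,\psi(x)\prod_{s=0}^{t-1}\bigl(1-e^{\eps s}z_\eps(x)\bigr).
\]
The following \emph{gap condition} prevents a factor from being extremely small:
\begin{equation}\label{eq:gap}
\dist\bigl(\eps^{-1}\log z_\eps(x),\,\Z\bigr)\ge\eps.
\end{equation}
We allow slightly complex initial points, which gives control of derivatives in later periods.

\begin{theorem}\label{thm:one}
Let Assumption~\ref{ass} hold, let $x$ be regular, and put $p=\Pi(x)$ and $q=e^{-L(z(p))/2}p$. Along a sequence $\eps\to0$, run~\eqref{eq:gd} from points $x^\eps\to x$ that satisfy~\eqref{eq:gap} and $\im x^\eps=\mathcal O(\eps)$. Let $t^\eps$ be integers with $\eps t^\eps\to L(z(p))$ and $A_{t^\eps}(x^\eps)\to a$, where $a$ lies in a sufficiently small complex neighborhood of $\R$. Then
\[
x_{t^\eps}\to W_q(a),\qquad
\lim_{m\to\infty}\limsup_{\eps\to0}\ \max_{m\le t\le t^\eps-m}\norm{x_t-e^{-\eps t/2}p}=0.
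\]
\end{theorem}

Let $\tau_\eps(x)$ be the first $t\ge1$ with $e^{\eps t}z_\eps(x)>2$ and $|A_t(x)|\ge1$. Where this is undefined, set $\tau_\eps(x)=1$. The proof shows that $\eps\tau_\eps(x^\eps)\to L(z(p))$ for real $x^\eps$ as above. Thus training destabilizes at sharpness $D(z(p))>2$, whatever the condition number.

\subsection{Convergence to the Markov chain}

Define the destabilization times by $t_0=0$ and $t_{n+1}=t_n+\tau_\eps(x_{t_n})$.

\begin{theorem}\label{thm:markov}
Let $f$ satisfy Assumption~\ref{ass} and be nondegenerate, and let $x_0$ have a density. As $\eps\to0$,
\[
(x_{t_n},\,\eps t_n)_{n\ge0}\ \longrightarrow\ (X_n,\,S_n)_{n\ge0}
\]
in the sense of finite-dimensional distributions, and $S_n\to\infty$ almost surely. There are no other destabilizations: for every $n$ and $\gamma>0$,
\[
\lim_{m\to\infty}\limsup_{\eps\to0}\ \mathbb P\Bigl(\max_{t_n+m\le t\le t_{n+1}-m}\norm{x_t-e^{-\eps(t-t_n)/2}\,\Pi(x_{t_n})}>\gamma\Bigr)=0.
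\]
\end{theorem}

Following~\cite{periodic}, a \emph{$\delta$-jump} is a step with $1-\cos(x_t,x_{t+1})>\delta$.

\begin{corollary}\label{cor}
Under the assumptions of Theorem~\ref{thm:markov}:
\begin{enumerate}
\item The process $(x_{\lfloor s/\eps\rfloor})_{s>0}$ converges in finite-dimensional distributions to the process equal to $e^{-(s-S_n)/2}p_n$ on $[S_n,S_{n+1})$.
\item Given $X_0,\dots,X_n$, the next length $L(z_{n+1})$ has a density. Any finitely many limiting lengths have a joint density, so almost surely no two are equal.
\item For each $s>0$, the limiting law of the top Hessian eigenvalue at step $\lfloor s/\eps\rfloor$ has a density. In particular, it has no mass at the threshold $2$.
\item For all $S,\gamma>0$ there are $S'>S$ and $\delta>0$ with the following property. For all small $\eps$, with probability at least $1-\gamma$, the interval $[S/\eps,S'/\eps]$ contains a $\delta$-jump and two iterates whose norms differ by a factor of at least $1+\delta$.
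\end{enumerate}
\end{corollary}

\subsection{Nondegeneracy is generic}

\begin{theorem}\label{thm:generic}
Let $f_0\ge0$ be analytic and scale-invariant. Suppose that its zero set is either empty, or a Morse--Bott manifold of positive codimension on which the top Hessian eigenvalue is simple. For any $c>0$, let
\[
f=f_0\,e^{g},\qquad g(x)=\sum_{\alpha\in\Z_{\ge0}^d}\frac{\xi_\alpha}{\alpha!}\Bigl(\frac{x}{\norm x}\Bigr)^{\alpha},
\]
with independent $\xi_\alpha$ uniform on $[-c,c]$. Almost surely, $f$ satisfies Assumption~\ref{ass} and is nondegenerate.
\end{theorem}

Every analytic scale-invariant loss becomes positive after adding a constant. Hence every such loss has arbitrarily small perturbations to which Theorem~\ref{thm:markov} applies. If $f_0$ has a manifold of interpolating solutions as in the theorem, the perturbation preserves it.

\section{Conclusion}

For generic analytic scale-invariant losses and vanishing $\eta\lambda$, the periodic behavior of full-batch gradient descent is a Markov renewal process. Its calm phases obey the law~\eqref{eq:dilog}, which is the same for all losses. Its spikes follow orbits of training without weight decay. Each spike acts as a random restart from a curve attached to the previous minimum.

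\paragraph{Limitations.} The results are asymptotic and give no rates. They concern exact arithmetic: the distance to $\M$ in phase $B$ is exponentially small, so rounding or mini-batch noise can change the period. Analyticity on the whole sphere excludes ReLU and the singularities where a separately normalized layer vanishes. We do not verify nondegeneracy for a given unperturbed loss. Finally, we make no claim about times much longer than $1/\eta\lambda$, on which the spikes may fade.

\appendix

\section{Proofs}
\label{app:theory}

\subsection{Dynamics without weight decay}
\label{app:fast}

Near a critical manifold write $x=w+\sum_jy_j\ev_j(w)$, where $w$ is the nearest point of the manifold and $(\ev_j)$ is an analytic orthonormal normal frame. A step $x\mapsto x-h\nabla f(x)$ reads
\begin{equation}\label{eq:local}
w'=w+\mathcal O(|y|^2),\qquad y'=(I-hH(w))\,y+\mathcal O(|y|^2).
\end{equation}
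On $\M$ take $\ev_1=\ev$ and $y=(y_1,y_\perp)$, so that $H=\operatorname{diag}(z(w),H_\perp(w))$. In an analytic chart for $w$, these formulas extend holomorphically to complex $(w,y)$ and to $h$ in any fixed disc.

Near a minimizer with $z<2$ we have $|y'|\le\rho|y|$ for $h=1$ and some $\rho<1$. Hence $\Pi=w+\mathcal O(|y|^2)$ is an analytic submersion onto $\M$. On each fiber of $\Pi$, the map $T$ is a contraction $y\mapsto\Lambda y+\mathcal O(|y|^2)$. Nonresonance says that
\begin{equation}\label{eq:hyp}
u\mapsto\mu_-^{-1}\,u\circ\Lambda
\end{equation}
has no eigenvalue of modulus one on homogeneous polynomials of any degree $k\ge2$. Fix $n$ with $\rho^{n+1}<|\mu_-|/2$. Solving degree by degree gives a unique polynomial $Q=y_1+\dots$ of degree at most $n$ with $Q\circ T=\mu_-Q+\mathcal O(|y|^{n+1})$ on the fiber. The Koenigs function is the geometrically convergent limit
\begin{equation}\label{eq:koenigs}
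\psi=\lim_{m\to\infty}\mu_-^{-m}\,Q\circ T^m.
\end{equation}
Only degrees up to $n$ can be resonant, so regularity is an open condition.

Near $q$ the Lipschitz constant of $T$ is close to $|\mu_+|$, hence less than $\mu_+^2$. Therefore the limit in~\eqref{eq:W} is unchanged if $\mathcal O(\mu_+^{-2m})$ is added to the argument of $T^m$.

We use the following standard facts about a smooth map, not necessarily invertible, near a fixed point~\cite{hps,cfl}.
\begin{itemize}
\item If the derivative has an eigenvalue of modulus greater than one, the orbits that stay in a small neighborhood lie on a center-stable manifold of positive codimension.
\item The orbits that converge faster than a rate lying in a spectral gap inside the unit disc form a smooth strong stable manifold.
\item These manifolds can be built from the restriction of the map to the neighborhood. They depend on parameters with any prescribed finite smoothness if the map is sufficiently smooth. The same holds for the parametrization~\eqref{eq:W}, which is analytic when the map is.
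\end{itemize}

\begin{lemma}\label{lem:conv}
Every orbit of $T$ converges to a critical point.
\end{lemma}
\begin{proof}
We have $\norm{Tx}^2=\norm x^2+\norm{\nabla f(x)}^2$. Outside a large ball $\norm{\nabla^2f}\le1$, and there $f(Tx)\le f(x)-\frac12\norm{\nabla f(x)}^2$. Since $f$ is bounded, the orbit is bounded and $\sum_m\norm{\nabla f(T^mx)}^2<\infty$, as in~\cite{autorate}. The orbit thus approaches the critical set with steps tending to zero. There $|y|$ is comparable to $\norm{\nabla f}$, so the increments of $w$ in~\eqref{eq:local} are summable.
\end{proof}

\begin{lemma}\label{lem:edge}
(i) An orbit converging to a minimizer of sharpness $2$ eventually lies on its strong stable manifold, which is tangent to the $y_\perp$-directions.
(ii) If $z(q)=2+v_0$ with small $v_0>0$, then every point $x$ of the spike curve of $q$ satisfies $|z(\Pi(x))-2|=v_0(1+\mathcal O(v_0))$, uniformly in $q$ and $x$.
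\end{lemma}
\begin{proof}
We work near the compact set $\{z=2\}\subset\M$, where the linear part contracts $y_\perp$ uniformly. Put $v=z(w)-2$ and $c(w)=\frac12\norm{\nabla_\M z}^2$. We have $c>0$, because $z$ has a nonzero radial derivative.

The cone $|y_1|>|y_\perp|$ is forward invariant. In it, $r=|y_\perp|/y_1^2$ satisfies $r'\le\vartheta r+C$ with $\vartheta<1$. So, for large $K$, the region $|y_\perp|\le Ky_1^2$ is invariant and absorbs the orbits in the cone.

In that region $w'=w-\frac12y_1^2\nabla_\M z+\mathcal O(|y_1|^3)$, because $\nabla_\M z$ is the tangential part of $\nabla^3f[\ev,\ev]$. Also $y_1'=-(1+v)y_1+b(w)y_1^2+\mathcal O(|y_1|^3)$. Two steps give
\[
v''=v-2cy_1^2+\mathcal O\bigl(y_1^2(|v|+|y_1|)\bigr),\qquad y_1''=y_1\bigl(1+2v+\mathcal O(v^2+y_1^2)\bigr).
\]
The leading terms cancel in $I=v^2+cy_1^2$, leaving $I''-I=\mathcal O(y_1^2I)$. Hence
\begin{equation}\label{eq:energy}
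|\log I''-\log I|\le C\,(v-v'').
\end{equation}

For (i), an orbit that enters the cone at a late time has bounded $\log I$ by~\eqref{eq:energy}, which contradicts $I\to0$. So $|y_1|\le|y_\perp|$ at all late times, and the orbit converges at the strong stable rate.

For (ii), the two-sided orbit of $x$ starts in the invariant region, and $I\to v_0^2$ in the past. While $I\le4v_0^2$, the variable $v$ has decreased by at most $3v_0$. Then~\eqref{eq:energy} gives $I=v_0^2(1+\mathcal O(v_0))$. This bound therefore persists, and it passes to the limit.
\end{proof}

\begin{lemma}\label{lem:irr}
Every irregular orbit eventually lies on one of countably many local hypersurfaces $\{\chi=0\}$ with $\nabla\chi\neq0$. Each $\chi$ can be built from $f$ on an arbitrarily small neighborhood of the limit of the orbit. Almost every $x$ is regular and satisfies $\nabla(z\circ\Pi)(x)\neq0$.
\end{lemma}
\begin{proof}
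If the limit is not a minimizer, or has sharpness above $2$, use a center-stable manifold. If its sharpness is $2$, use Lemma~\ref{lem:edge}(i). The union of the strong stable manifolds of nearby minimizers is a hypersurface tangent to $\{y_1=0\}$.

Now let the sharpness be below $2$. The conditions $z\circ\Pi=1$ and $\psi=0$ define hypersurfaces near the limit. A resonance of degree $k$ is a zero of $\prod_{|\alpha|=k}(\mu^{2\alpha}-\mu_-^2)$, where $\mu$ is the vector of normal multipliers. By symmetry this product is a smooth function on $\M$. Along each ray it is a nonzero polynomial in $z$. So at each of its zeros, the function itself or one of its radial derivatives vanishes simply. Compose that function with $\Pi$.

Finally, $\det DT$ is analytic and tends to $1$ at infinity, so it vanishes only on a null set. Hence preimages of null sets under $T$ are null, as in~\cite{lee}, and $DT^m$ is invertible almost everywhere. Near a minimizer with $z<2$, the gradient of $z\circ\Pi$ is nonzero. The last assertion follows.
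\end{proof}

\subsection{On linear recurrences in complex time}
\label{app:complex}

We write $a\preceq b$ if $|a|\le\eps^{-C}|b|$ for a constant $C$ and all small $\eps$. Fix $z\in(0,2)$ and numbers $1=\nu_1>\nu_2\ge\dots\ge\nu_l>0$. All estimates are locally uniform in these data. For complex $t$ with $|\im t|<\pi/\eps$, put
\[
Z=ze^{\eps t},\qquad \phi_\nu(t)=\eps^{-1}\bigl(\Phi(\nu Z)-\Phi(\nu z)\bigr),\qquad \omega(t)=e^{\phi_1(t)}.
\]
The function $\phi_\nu$ is even in $\im t$, and
\begin{equation}\label{eq:slopes}
\frac{\partial\phi_\nu}{\partial\re t}=\log|1-\nu Z|,\qquad
\frac{\partial\phi_\nu}{\partial|\im t|}=|\arg(1-\nu Z)|\in[0,\pi].
\end{equation}
In particular, it changes by $\mathcal O(\log(1/\eps))$ over bounded distances. Bounded displacements therefore do not affect estimates of $e^{\phi_\nu}$ written with $\preceq$.

Let $\Omega=\{\phi_1<0\}$. Since $\Phi>0>\Phi(z)$ on the imaginary axis away from $0$, this domain lies in $|\im t|<\pi/(2\eps)$. By~\eqref{eq:slopes}, it is bounded by a unimodal graph over $[0,L(z)/\eps]$ and its mirror image. Lower level curves of $\phi_1$ have the same shape.

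Join $0$ to $t\in\overline\Omega$ by a path $\gamma_t$ that follows the real axis to the left end of the level curve through $t$, and then follows that curve. Its length is $\mathcal O(1/\eps)$. The next lemma says that all flatter modes contract along this path, even where they are unstable in real time.

\begin{lemma}\label{lem:path}
There is $\kappa>0$ such that the weight $\varpi(t)=e^{-\kappa\re t}+\omega(t)$ satisfies
\[
e^{\phi_\nu(t)-\phi_\nu(s)}\,\varpi(s)\le2\varpi(t)\qquad\text{for }\nu\in\{\nu_2,\dots,\nu_l\},\ t\in\overline\Omega,\ s\in\gamma_t.
\]
\end{lemma}
\begin{proof}
Put $\ell_\nu=-\log(1-\nu Z)=\int_0^\nu\frac{Z\,dr}{1-rZ}$ and $m(r)=|1-rZ|^{-2}$. Along an upper level curve of $\phi_1$, formula~\eqref{eq:slopes} gives
\[
\frac{d\phi_\nu}{d\re t}=\frac{\im(\ell_\nu\overline{\ell_1})}{\im\ell_1}
=-|Z|^2\,\frac{\int_0^\nu\int_\nu^1(r'-r)\,m(r)m(r')\,dr'\,dr}{\int_0^1m(r)\,dr}.
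\]
Here we used $\im[(1-r\bar Z)(1-r'Z)]=(r-r')\im Z$; the range $r'<\nu$ cancels by antisymmetry.

In $\Omega$ we have $|Z|\ge z$ and $m\ge m_0>0$. The double integral is at least $\frac12m_0(1-\nu)^2\int_0^\nu m$, and it is also at least $\frac12m_0\nu^2\int_\nu^1m$. So the derivative is at most $-\kappa$ for some $\kappa>0$. On the real part of $\gamma_t$ we have $z\le Z\le2$, and the same bound holds after decreasing $\kappa$. Thus $\phi_\nu(t)-\phi_\nu(s)\le-\kappa\re(t-s)$.

Decrease $\kappa$ again so that $\omega(s)\le e^{-\kappa s}$ on the real part of $\gamma_t$. On the curved part, $\omega(s)=\omega(t)$. The claim follows in both cases.
\end{proof}

Let $\Omega_r$ be the set of points at $\ell^\infty$-distance less than $r$ from $\Omega$. On it $\varpi\preceq1$. Consider $\eps$-dependent sequences $(g_t)$ indexed by the integers $0\le t\le L(z)/\eps$. We say that $(g_t)\in\A$ if, for every fixed $r$, there is a holomorphic function $g$ on $\Omega_r$ with
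\[
g(t)\preceq\varpi(t)\ \text{ on }\Omega_r,\qquad g_t-g(t)\preceq\omega(t)\ \text{ at those integers}.
\]
The class $\A_0$ is defined in the same way, with the bound $g(t)\preceq1$. It is an algebra, and $\A$ is an ideal in it.

\begin{lemma}\label{lem:linear}
Let $\nu\in\{\nu_1,\dots,\nu_l\}$, and let $h=e^{-\eps N}=\nu z+\mathcal O(\eps)$ be complex, with $\im N=\mathcal O(1)$ and $\dist(N,\Z)\ge\frac12$. If $(g_t)\in\A$ and $y_0\preceq1$, then the solution of
\[
y_{t+1}=(1-he^{\eps t})\,y_t+g_t
\]
belongs to $\A$. For $h=0$ the same holds with $\A_0$ in place of $\A$.
\end{lemma}
\begin{proof}
\emph{Step 1: the homogeneous solution.}
The entire function $E(Z)=\prod_{k\ge1}(1-Ze^{-\eps k})$ satisfies $E(e^\eps Z)=(1-Z)E(Z)$. So $F(t)=E(he^{\eps t})/E(h)$ solves the homogeneous equation. Its zeros are simple and lie at $N+1,N+2,\dots$.

The function $r\mapsto\log|1-Ze^{-r}|$ has at most two monotone pieces. Comparing its sum over $\eps\Z_{>0}$ with its integral gives
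\begin{equation}\label{eq:F}
F\preceq e^{\phi_\nu}\ \text{ on }\Omega_r,\qquad
1/F\preceq e^{-\phi_\nu}\ \text{ at distance at least $\eps/2$ from the zeros}.
\end{equation}
For this estimate $\dist(N,\Z)\ge\eps/2$ suffices. We get $F\in\A$, directly if $\nu=1$ and by Lemma~\ref{lem:path} with $s=0$ otherwise. For $h=0$ take $\nu=0$, $F=1$ and $N=\frac12$.

\emph{Step 2: forcing of size $\omega$.}
Suppose $g_t\preceq\omega(t)$. On the real axis, $\phi_1-\phi_\nu$ is nonincreasing until $Z=2/(1+\nu)$ and nondecreasing afterwards. Let $t_*$ minimize it over the integers in our range. In
\[
F(t)\sum_{0\le s<t}\frac{g_s}{F(s+1)},
\]
replace the upper limit $t$ by $t_*$. The error is $\preceq\omega(t)$, and the new sum is a constant $\preceq1$. So the solution belongs to the required class. It remains to treat holomorphic forcing $g$.

\emph{Step 3: a piecewise holomorphic solution.}
Let $|\im N|\le C_0$. Fix $r$, put $R=r+C_0+10$, and take $g$ holomorphic on $\Omega_{R+1}$. Choose a coset $\mathcal C$ of $\Z$ in $\R$ at distance at least $\frac16$ from $0$, $\frac12$ and $\re N$. Let $c_-\in\mathcal C\cap[-r-4,-r-3)$.

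For $c\in\mathcal C$ with $c>c_-$, let $B_c=\Omega_R\cap\{c_-<\re s<c\}$, and let $V_c$ be its right vertical side. For $t\in\Omega_{r+2}$ with $c<\re t<c+1$, define
\[
Y_c(t)=\frac{F(t)}{2i}\oint_{\partial B_c}\frac{g(s)}{F(s+1)}\,K(s,t)\,ds,
\]
where $K=K_1$ on $V_c$ and $K=K_0$ on the rest of the contour, and
\[
K_1=\cot\pi(s-t)-\cot\pi(N-t),\qquad K_0=\cot\pi s-\cot\pi(N-t).
\]

The apparent pole at $t=N+k$ is removable. For $k\ge1$ it is cancelled by $F(t)$. For $k\le0$ the function $g(s)/F(s+1)$ has no poles in $B_c$, so its contour integral vanishes. By indenting $V_c$ so that it passes between $t-1$ and $t$, we extend $Y_c$ holomorphically a fixed distance beyond both sides of its strip.

At an integer $t$, both kernels equal $\cot\pi s-\cot\pi N$, which cancels the poles of $1/F(s+1)$. The residue theorem gives
\[
Y_c(t)=F(t)\sum_{c_-<s<t}\frac{g(s)}{F(s+1)}.
\]
This solves the recurrence. It differs from $y_t$ by a multiple of $F$ with coefficient $\preceq1$.

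\emph{Step 4: its size.}
By the maximum principle we may keep $t$ at distance $\frac1{100}$ from $N+\Z$. The kernels are then bounded on the indented contour, which settles the case $h=0$. Put $\Delta=|\im s|-|\im t|$. The exponential convergence of the cotangent at $\pm i\infty$ gives
\begin{equation}\label{eq:kernels}
|K_1|\le Ce^{-2\pi|\Delta|}\ \text{ if }\Delta\le0,\qquad
|K_1-K_0|\le Ce^{-2\pi\Delta}\ \text{ if }\Delta\ge0.
\end{equation}

On the part of $V_c$ with $\Delta\le0$, formulas~\eqref{eq:slopes} and~\eqref{eq:F} give $F(t)/F(s+1)\preceq e^{\pi|\Delta|}$ and $\varpi(s)\preceq\varpi(t)$. So this part contributes $\preceq\varpi(t)$. The same holds after extending it to include $|\im s|\le C_0+1$.

If $\nu=1$, then on the remaining contour $F(t)g(s)/F(s+1)\preceq\omega(t)\varpi(s)/\omega(s)$. On $V_c$ this is $\preceq\varpi(t)$, because $\omega(t)\preceq\omega(s)$. Elsewhere it is $\preceq\omega(t)$, because $\phi_1(s)=\mathcal O(\log(1/\eps))$.

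If $0<\nu<1$, replace $K_1$ by $K_0$ on the remaining part of $V_c$. There $F(t)/F(s+1)\preceq1$ and $\varpi(s)\preceq e^{\pi\Delta}\varpi(t)$, so the error is $\preceq\varpi(t)$ by~\eqref{eq:kernels}. The remaining integrand is now a single function, holomorphic in $s$ for $|\im s|>C_0$. Deform its upper and lower paths within $|\im s|\ge C_0+1$ so that they stay at bounded distance from $\gamma_t$ and its mirror image. If $t\notin\overline\Omega$, use a nearest point of $\overline\Omega$ for this purpose. The piece that crosses the real axis is at bounded distance from $0$. Lemma~\ref{lem:path} bounds the whole integral.

Thus $Y_c\preceq\varpi$ whenever $h\ne0$.

\emph{Step 5: its jumps.}
Let $t$ be near the line $\re t=c$. The function $g(s)K_1(s,t)/F(s+1)$ has no poles between the indented sides $V_{c-1}$ and $V_c$. Therefore
\[
J_c(t):=Y_c(t)-Y_{c-1}(t)=\frac{F(t)}{2i}\int\frac{g(s)}{F(s+1)}\,(K_0-K_1)\,ds,
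\]
where the integral is over the two arcs of $\partial\Omega_R$ that join these sides. On those arcs $\Delta\ge1$, $g\preceq1$ and $F(t)/F(s+1)\preceq1$. Also $\phi_1(s)=\mathcal O(\log(1/\eps))$, so~\eqref{eq:slopes} gives $e^{-\pi\Delta}\preceq\omega(t)$. By~\eqref{eq:kernels}, $J_c\preceq\omega$.

\emph{Step 6: gluing.}
Let $F_*$ be the function of Step 1 for a real $h=z+\mathcal O(\eps)$ whose $N$ is a half-integer. Then $F_*\preceq\omega$ everywhere, and $J_c/F_*\preceq1$ near the lines $\re s=c$. Let $Y$ equal $Y_c$ on each strip, and set
\[
\widehat Y(t)=Y(t)+\frac{F_*(t)}{2\pi i}\sum_c\int_{\{\re s=c\}\cap\Omega_{r+1}}\frac{J_c(s)}{F_*(s)}\,\frac{ds}{s-t},
\]
with the lines oriented upwards. The Cauchy integrals cancel the jumps of $Y$, so $\widehat Y$ is holomorphic on $\Omega_r$. There are $\mathcal O(1/\eps)$ of them, and each is $\preceq1$ after indenting its contour near $t$. Hence $\widehat Y-Y\preceq\omega$, and $\widehat Y$ is the required holomorphic representative.
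\end{proof}

\begin{proposition}\label{prop:taylor}
Iterate~\eqref{eq:local} near $\M$ with $h=e^{\eps t}$ at time $t$. Let $\bar w$ be within $\mathcal O(\eps)$ of a real minimizer of sharpness $z<2$. For $0\le t\le L(z)/\eps$, expand $(w_t,y_t)$ in powers of $(w_0-\bar w,y_0)$. Each fixed Taylor coefficient of $y_t$ is $\preceq\varpi(t)$, and each one of $w_t$ is $\preceq1$.
\end{proposition}
\begin{proof}
Bring $H(\bar w)$ to triangular form by a unitary change of basis. By the Bauer--Fike theorem, each diagonal entry $e^{-\eps N_j}$ is within $\mathcal O(\eps)$ of an eigenvalue $\nu z$ at the real minimizer.

Hold all other coefficients of the recursion fixed. The Taylor coefficients of the solution are then entire in each $N_j$. Apply the maximum principle in each $N_j$, on a unit square that contains it and is centered at a Gaussian integer. This reduces the claim to the case $\dist(N_j,\Z)\ge\frac12$ for all $j$.

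We show by induction on the degree that the coefficients of $y$ belong to $\A$ and those of $w$ belong to $\A_0$. At each degree they solve a triangular linear system. Its forcing is a finite sum of products of coefficients of lower degree, multiplied by bounded holomorphic functions of $e^{\eps t}$. By~\eqref{eq:local}, each product contains a coefficient of $y$, so the forcing belongs to $\A$. Apply Lemma~\ref{lem:linear} to one component at a time.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:one}}

We use~\eqref{eq:exp} in the coordinates~\eqref{eq:local} near $p$. The orbit enters this chart after a fixed number $m_0$ of steps.

\paragraph{Entry.} Fix a small $\theta>0$ and put $s_1=\lfloor\theta/\eps\rfloor$. At times $|s|\le s_1$ the normal variable contracts by a factor $\rho<1$. So $|y_s|\le C\rho^s$ along our orbit for $m_0\le s\le s_1$, and the increments of $w_s$ are geometrically small. This holds on a fixed complex neighborhood of $x$, which proves the stated properties of $z_\eps$.

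Put $\bar w=w_{s_1}$. For our orbit, $\bar w\to p$ and $\im\bar w=\mathcal O(\eps)$. Moreover, $z(\bar w)-z_\eps(x^\eps)$ is smaller than every power of $\eps$.

As a function of the state at any time $|s|\le s_1$, we have $\bar w=w_s+\mathcal O(|y_s|^2)$ uniformly. Thus $(\bar w,y_s)$ are holomorphic coordinates. At fixed $\bar w$, the dynamics is a sequence of contractions $y_{s+1}=T_s(y_s)$. For each fixed $s$, the map $T_s$ converges to $T$ on the fiber $\Pi^{-1}(p)$.

Let $P_{s,t}=\prod_{s\le r<t}(1-e^{\eps r}z(\bar w))$, and define $\omega$ using $\bar z=z(\re\bar w)$. By~\eqref{eq:gap} and~\eqref{eq:F}, the quantities $|P_{s,t}|$ and $\omega(t)/\omega(s)$ agree up to powers of $\eps$. Also
\[
A_t(x^\eps)=e^{-\eps t/2}\,\psi(x)\,P_{0,t}\,(1+o(1)).
\]
For real $x^\eps$ it follows that $\eps\tau_\eps(x^\eps)\to L(z(p))$.

\paragraph{Passage.} Put $s_2=s_1+\lfloor L(\bar ze^{\eps s_1})/\eps\rfloor$. Then $1\preceq P_{s_1,s_2}$. The sharpness $\bar ze^{\eps s_2}$ tends to $D(z(p)e^\theta)$, which lies strictly between $2$ and $D(z(p))$.

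Choose $n$ with $\rho^{n+1}<|\mu_-|/2$. For $|s|\le s_1$, let $\Psi_s$ be the vector-valued Taylor polynomial of degree $n$ of the map $y_s\mapsto y_{s_2}/P_{s,s_2}$ at fixed $\bar w$.

Apply Proposition~\ref{prop:taylor} with starting time $s$, absorbing $e^{\eps s}$ into the loss. Its time range includes $s_2$ because $D$ is decreasing. For small $\theta$ we have $e^{-\kappa(s_2-s)}\preceq P_{s,s_2}$, since the latter is at least $e^{-C\theta/\eps}$ in modulus. Hence \emph{all coefficients of $\Psi_s$ are $\preceq1$}. By construction,
\begin{equation}\label{eq:inv}
\Psi_{s+1}\circ T_s=P_{s,s+1}\,\Psi_s+\text{terms of order }|y|^{n+1}.
\end{equation}

The true orbit is close to its Taylor expansion at time $s_1$. Indeed, the expansion of $(w_t,y_t)$ to a degree $n'$ solves the recursion up to an error $\preceq|y_{s_1}|^{n'+1}$. Gronwall's inequality enlarges this error by at most $e^{C/\eps}$, with $C$ independent of $n'$. Since $y_{s_1}$ is exponentially small, a large fixed $n'$ absorbs that factor. We obtain
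\begin{equation}\label{eq:remainder}
|y_t|+|w_t-\bar w|\preceq|y_{s_1}|\quad(s_1\le t\le s_2),\qquad
\frac{y_{s_2}}{P_{s_1,s_2}}-\Psi_{s_1}(y_{s_1})\preceq|y_{s_1}|^{n+1}.
\end{equation}

\paragraph{From polynomial bounds to asymptotics.} Let $Q_s$ be the first component of $\Psi_s$. Its linear part is $y_1$. By~\eqref{eq:inv}, its homogeneous part $u_s$ of degree $k\ge2$ satisfies $u_s=\mathcal L_su_{s+1}+b_s$. The term $b_s$ is controlled by the lower degrees. For small $\theta$, the operators $\mathcal L_s$ are close to the hyperbolic operator~\eqref{eq:hyp}.

Estimate the contracting component of $u_s$ from time $s+1$ and the expanding component from time $s-1$. In an adapted norm this gives
\[
|u_s|\le\vartheta\max(|u_{s-1}|,|u_{s+1}|)+C(|b_{s-1}|+|b_s|),\qquad\vartheta<1.
\]
Iterate this inequality $\lfloor s_1/(2n)\rfloor$ times. The resulting exponentially small factor eliminates the polynomial bound on $u$. By induction on $k$, the coefficients of $Q_s$ are bounded uniformly in $\eps$ for $|s|\le s_1/2$.

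Any subsequential limit of $(Q_s)$ is a bounded two-sided solution of the autonomous equations. The same inequality shows that such a solution is unique. Thus, for each fixed $s$, $Q_s$ converges to the polynomial $Q$ of~\eqref{eq:koenigs}.

Along our orbit, consider $\Psi_s(y_s)/P_{0,s}$ for $m_0\le s\le s_1$. By~\eqref{eq:inv} and the choice of $n$, its increments are $\preceq(2/3)^s$. For $s<s_1/2$, the increments of its first component are at most $C(2/3)^s$. Sum the increments and use~\eqref{eq:remainder}, dominated convergence and~\eqref{eq:koenigs}. This gives
\begin{equation}\label{eq:sharp}
y_{s_2}\preceq P_{0,s_2},\qquad y_{1,s_2}/P_{0,s_2}\longrightarrow\psi(x)\ne0.
\end{equation}

\paragraph{Exit.} After time $s_2$, the first multiplier has modulus greater than one and exceeds the moduli of all others by a fixed factor. During the next $\eps^{-1/2}$ steps the orbit stays exponentially close to $\M$. The ratio $|y_\perp|/|y_1|$, which is initially $\preceq1$ by~\eqref{eq:sharp}, therefore falls to $o(1)$.

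From then on $|y_1|$ grows geometrically, so the errors in~\eqref{eq:local} sum geometrically. Write $\alpha_t=\psi(x)P_{0,t}$. As long as $|\alpha_t|$ is below a small constant,
\[
y_{1,t}=\alpha_t\bigl(1+\mathcal O(|\alpha_t|)+o(1)\bigr),\qquad
|y_{\perp,t}|+|w_t-p|=\mathcal O(|\alpha_t|^2)+o(1).
\]
Return to $x_t=e^{-\eps t/2}\tilde x_t$. For each large fixed $m$,
\[
x_{t^\eps-m}=q+a\mu_+^{-m}\ev+\mathcal O(\mu_+^{-2m})+o(1).
\]
Apply $m$ more steps, let $\eps\to0$, and then let $m\to\infty$. The stability of~\eqref{eq:W} noted in Appendix~\ref{app:fast} gives $x_{t^\eps}\to W_q(a)$. The bounds on $y_t$ and $w_t$ in the three time ranges give the second assertion. \qed

\subsection{Proof of Theorem~\ref{thm:markov}}

Let $R_\eps(x)$ be the iterate reached from $x$ after $\tau_\eps(x)$ steps. An \emph{admissible family} is a sequence of curves $\Gamma_\eps$ on a compact real interval $I$ with the following properties:
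\begin{itemize}
\item the curves are real on $I$ and holomorphic on a fixed complex neighborhood, where they converge uniformly to a curve $\Gamma$;
\item for almost every $\zeta\in I$, the point $\Gamma(\zeta)$ is admissible and $(z\circ\Pi\circ\Gamma)'(\zeta)\neq0$.
\end{itemize}
For bounded continuous functions $\varphi_0,\dots,\varphi_n$, put
\[
\Theta_\eps(x)=\prod_{j\le n}\varphi_j(R_\eps^jx)\ \prod_{j<n}\mathbf 1\{R_\eps^jx\text{ satisfies }\eqref{eq:gap}\}.
\]
We prove by induction on $n$ that every admissible family, along every sequence $\eps\to0$, satisfies
\begin{equation}\label{eq:claim}
\int_I\Theta_\eps(\Gamma_\eps(\zeta))\,d\zeta\ \longrightarrow\ \int_I\mathbb E_{\Gamma(\zeta)}\prod_{j\le n}\varphi_j(X_j)\,d\zeta.
\end{equation}
The case $n=0$ is immediate.

\paragraph{Localization.} Let $n\ge1$. Replacing the left integrand by
\begin{equation}\label{eq:average}
\frac1K\int_0^K\Theta_\eps\bigl(\Gamma_\eps(\zeta+\eps u)\bigr)\,du
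\end{equation}
changes the integral by $\mathcal O(K\eps)$. By dominated convergence, it suffices to show for almost every $\zeta$ that~\eqref{eq:average} approaches the right integrand as $\eps\to0$ and then $K\to\infty$.

The ratio $\log|\mu_-|/\log|\mu_+|$ is analytic in $z$ on $(0,1)$ and on $(1,2)$, and it diverges at $z=1$. So it is rational for only countably many $z$. We may therefore fix $\zeta$ such that $\Gamma(\zeta)$ is admissible, this ratio is irrational, and $\beta=(\log z\circ\Pi\circ\Gamma)'(\zeta)\ne0$. Let $z$, $q$ and $\mu_\pm$ refer to $\Pi(\Gamma(\zeta))$.

\paragraph{The amplitude on the scale $\eps$.} Along a subsequence there are integers $k_\eps$ with
\[
\eps^{-1}\log z_\eps\bigl(\Gamma_\eps(\zeta+\eps u)\bigr)-k_\eps\ \longrightarrow\ \sigma_0+\beta u,
\]
locally uniformly in complex $u$. If $\eps t\to L(z)$ and $\sigma\notin\Z$, then
\[
\partial_\sigma\log\prod_{s<t}\bigl(1-e^{\eps(k_\eps+\sigma+s)}\bigr)
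=\sum_{s<t}\frac{\eps}{1-e^{-\eps(k_\eps+\sigma+s)}}
\ \longrightarrow\ \log\Bigl|\frac{\mu_+}{\mu_-}\Bigr|+\mathbf 1_{z<1}\,\pi\cot\pi\sigma.
\]
To see this, subtract $1/(k_\eps+\sigma+s)$ from each term. What remains is a Riemann sum of an analytic function. The subtracted terms give a logarithm and, if $z<1$, the partial fraction series of the cotangent.

Put $\Xi(\sigma)=|\mu_+/\mu_-|^\sigma$ if $z>1$, and $\Xi(\sigma)=|\mu_+/\mu_-|^\sigma\sin\pi\sigma$ if $z<1$. In both cases
\begin{equation}\label{eq:shift}
\Xi(\sigma+1)=(\mu_+/\mu_-)\,\Xi(\sigma).
\end{equation}
Let $t^\eps$ be the value of $\tau_\eps$ at one real $u$ with $\sigma_0+\beta u\notin\Z$. Along a further subsequence there is a real $\alpha\ne0$ such that
\[
A_{t^\eps}\bigl(\Gamma_\eps(\zeta+\eps u)\bigr)\to\alpha\,\Xi(\sigma_0+\beta u),
\]
locally uniformly where $\sigma_0+\beta u\notin\Z$.

\paragraph{The induction step.} Remove the closed countable set of real $u$ for which $\sigma_0+\beta u\in\Z$, or for which $|\alpha\Xi(\sigma_0+\beta u)|$ is an integer power of $|\mu_+|$. Near any remaining $u$, and for small $\eps$, the gap condition holds and $\tau_\eps=t^\eps+j$ for a fixed integer $j$.

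Theorem~\ref{thm:one} applies along every convergent sequence of nearby complex $u$. So $u\mapsto R_\eps\Gamma_\eps(\zeta+\eps u)$ extends holomorphically and converges locally uniformly to
\[
W_q\bigl(\mu_+^j\,\alpha\,\Xi(\sigma_0+\beta u)\bigr).
\]
This is again an admissible family, because $\Gamma(\zeta)$ is admissible and $\Xi$ is analytic and nonconstant.

Let $G=\R^*/\mu_+^{\Z}$. Since $\mu_+<-1$, this group is a circle. On the fundamental domain $1\le|a|<|\mu_+|$, its Haar probability measure is the law of $\pm|\mu_+|^U$. On that domain define
\[
J(a)=\mathbb E_{W_q(a)}\prod_{j=1}^n\varphi_j(X_{j-1}),
\]
and regard $J$ as a function on $G$. By the induction hypothesis, \eqref{eq:average} converges along our subsequence to
\[
\varphi_0(\Gamma(\zeta))\ \frac1K\int_0^KJ\bigl(\alpha\,\Xi(\sigma_0+\beta u)\bigr)\,du.
\]

The function $\bar J(\alpha)=\int_0^1J(\alpha\Xi(\sigma))\,d\sigma$ is the convolution of a bounded function with a probability density. It is therefore continuous on $G$ and has the same Haar mean as $J$. By~\eqref{eq:shift}, the last average differs by $\mathcal O(1/(|\beta|K))$ from an average of $\bar J(\alpha\mu_-^{-k})$ over about $|\beta|K$ consecutive integers $k$.

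Multiplication by $\mu_-$ is an irrational rotation of $G$. By Weyl's theorem, these averages converge to the Haar mean of $J$, uniformly in the starting point. The subsequences are thus immaterial, and~\eqref{eq:claim} follows.

\paragraph{The initialization.} By Lemma~\ref{lem:irr}, the regular points with $\nabla(z\circ\Pi)\ne0$ form an open set of full measure. Approximate the density of $x_0$ in $L^1$ by a combination of indicators of boxes, on each of which some partial derivative of $z\circ\Pi$ does not vanish. Almost every segment in that coordinate direction is an admissible family.

Fubini's theorem and~\eqref{eq:claim} give $(x_{t_n})\to(X_n)$ in law. They also show that each $x_{t_n}$ satisfies~\eqref{eq:gap} with probability tending to one. Pass to a Skorokhod representation and apply Theorem~\ref{thm:one} along subsequences. This gives the joint convergence of the times and the estimate between them.

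\paragraph{The times do not accumulate.} Put $b_n=2-z_n>0$. Since $\Phi$ has a nondegenerate minimum at $2$, we have $D(2-b)=2+b+\mathcal O(b^2)$, and $L(2-b)$ is comparable to $b$ for small $b$. If $\sum L(z_n)<\infty$, then $\sum b_n<\infty$. Lemma~\ref{lem:edge}(ii) gives $b_{n+1}=b_n(1+\mathcal O(b_n))$ for large $n$. So $b_n$ has a positive limit, which is a contradiction. \qed

\subsection{Proof of Corollary~\ref{cor}}

By Lemma~\ref{lem:irr}, $z_0$ has a density. By nondegeneracy, $z_{n+1}$ has a density given $X_0,\dots,X_n$. Since $L'<0$ away from $z=1$, this proves item 2. In particular, $\mathbb P(S_n=s)=0$ for $s>0$, so item 1 follows from Theorem~\ref{thm:markov}.

On $[S_n,S_{n+1})$ the limiting sharpness is $z_ne^{s-S_n}$. The variable $z_n$ has a density given $S_n$, which proves item 3.

For item 4, choose $n$ and $S'$ such that $S<S_n<S_{n+1}<S'$ with probability at least $1-\gamma/3$. A regular point is not critical, so the cosine distance between $X_n$ and $T(X_n)$ is almost surely positive. During the following period, the norm decreases by the factor $e^{L(z_n)/2}>1$. Choose $\delta$ small and apply Theorem~\ref{thm:markov}. \qed

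\subsection{Proof of Theorem~\ref{thm:generic}}

\paragraph{The landscape.} The series for $g$ is entire in $x/\norm x$. On the zero set of $f_0$ we have $\nabla^2f=e^g\nabla^2f_0$, so the required properties persist there. Elsewhere, the critical points are those of $\log f_0+g$.

Polynomials of degree at most two realize every gradient and Hessian at a point of the sphere. By parametric transversality, these other critical points are almost surely nondegenerate on the sphere and have simple spectrum. They cannot accumulate at a Morse--Bott manifold. Hence Assumption~\ref{ass} holds.

\paragraph{A null-set principle.} Let $\Theta$ be a real $C^1$ function on an open subset of $C^k(\mathbb S^{d-1})$. Then
\begin{equation}\label{eq:null}
\mathbb P\bigl(\Theta(g)=0,\ D\Theta(g)\ne0\bigr)=0.
\end{equation}
Indeed, polynomials are dense in $C^k$, so on this event some $\partial\Theta/\partial\xi_\alpha$ is nonzero. Given the other coefficients, only countably many values of $\xi_\alpha$ are simple zeros.

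Fix $x_0$ and the signs and phases in~\eqref{eq:chain}. For large $k$, each point of the orbits considered below, and its derivative in $a_n$, is locally a $C^1$ function of $g\in C^k$. The functions $\chi$ of Lemma~\ref{lem:irr} are jointly $C^1$ in the point and in $g$. This follows from the facts in Appendix~\ref{app:fast} and the geometric convergence of~\eqref{eq:koenigs}. By separability, countably many local descriptions suffice. We may thus apply~\eqref{eq:null}, testing the derivative with smooth bump functions, and then use Fubini's theorem.

We argue by induction on $n$. Lemma~\ref{lem:irr} gives the regularity of $X_0$. Suppose that $X_0,\dots,X_n$ are regular. Let $v_m=W_{q_n}(a_n\mu_+^m)$, $m\in\Z$, be the next orbit, and let $u_m=v_m/\norm{v_m}$.

\paragraph{No direction is visited twice.} Call a direction \emph{old} if it is critical, or occurs on the orbit of $x_0$, or occurs on an earlier spike orbit. By Lemma~\ref{lem:conv}, the old directions form a closed set. Only countably many of them are noncritical. For small $a\ne0$, the direction of $W_{q_n}(a)$ is noncritical and depends injectively on $a$. So, for almost every $a_n$, the $u_m$ with very negative $m$ are distinct and not old.

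Suppose that $u_{m+1}$ is the first direction that is old or repeats an earlier one. Perturb $g$ in a small neighborhood of $u_m$. This changes neither the critical set, nor the earlier orbits, nor the points $v_j$ with $j\le m$. Since $f(v_m)>0$, it can change $\nabla f(v_m)$ by any vector orthogonal to $v_m$. It therefore moves $u_{m+1}$ in any direction on the sphere.

By~\eqref{eq:null}, each of the countably many possible coincidences has probability zero. The new orbit accumulates only at critical points. So, almost surely, we can perturb $f$ near any single $u_m$ without changing it near any other point of these orbits.

\paragraph{The Jacobians are invertible.} In radial and tangential coordinates,
\[
DT(v_m)=\begin{pmatrix}1&b^\top\\ b&I-B\end{pmatrix},\qquad \det DT(v_m)=\det(I-B-bb^\top),
\]
where $b$ is determined by the gradient. A perturbation of $g$ whose value and gradient vanish at $u_m$ preserves the orbit, and it can change $B$ by any symmetric matrix. The singular symmetric matrices lie on countably many local hypersurfaces. By~\eqref{eq:null}, all $DT(v_m)$ are almost surely invertible.

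\paragraph{Transversality.} Given $\nv_M\ne0$, define $\nv_m=DT(v_m)\nv_{m+1}\neq0$ for $m<M$. We claim that for all sufficiently negative $m$, with a threshold independent of $M$ and $\nv_M$,
\begin{equation}\label{eq:trans}
\nv_{m+1}\nparallel v_m\quad\text{or}\quad\nv_m\nparallel v_{m-1}.
\end{equation}
Otherwise the identity $DT(v_m)v_m=v_m+\nabla f(v_m)$ would make this vector parallel to $v_{m-1}$. With $a=a_n\mu_+^m$, the two vectors are
\[
q_n+(2-\mu_+)\,a\ev+\mathcal O(a^2)\qquad\text{and}\qquad q_n+\mu_+^{-1}a\ev+\mathcal O(a^2).
\]
They are not parallel for small $a$, because $\ev\perp q_n$ and $\mu_+^{-1}<0<2-\mu_+$. Fix such an $m$.

If $X_{n+1}=v_0$ is irregular, then $\chi(v_M)=0$ for some large $M$ and some $\chi$ from Lemma~\ref{lem:irr}. Choose $\chi$ to depend on $f$ only away from the directions $u_{m-1}$ and $u_m$. Take $\nv_M=\nabla\chi(v_M)$. By~\eqref{eq:trans}, changing the gradient at $v_m$ or at $v_{m-1}$ changes $\chi(v_M)$ to first order. By~\eqref{eq:null}, $X_{n+1}$ is almost surely regular.

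Finally, take $\nv_M=\nabla(z\circ\Pi)(v_M)$, which is nonzero for large $M$. For any $j<M$, the derivative in the definition of admissibility equals
\[
\langle\nv_{j+1},\,DT(v_j)\,\partial_{a_n}v_j\rangle.
\]
By~\eqref{eq:trans}, choose a very negative $j$ with $\nv_{j+1}\nparallel v_j$. The vector $\partial_{a_n}v_j$ is nearly parallel to $\ev$, so it is not parallel to $v_j$ either. A suitable change of the tangential Hessian at $v_j$ preserves the orbit and changes this expression to first order. By~\eqref{eq:null}, the expression is almost surely nonzero. This completes the induction. \qed

\section{Comparison with previous works}
\label{app:compare}

\paragraph{Normalization and weight decay.} The periodic behavior, its three phases and the notion of a $\delta$-jump are due to Lobacheva et al.~\cite{periodic}, who also derived the time scale $1/\eta\lambda$. In the full-batch setting considered here, Theorem~\ref{thm:one} gives the constant in that time scale without assuming bounds on the gradients along the trajectory. Corollary~\ref{cor} gives recurrent jumps whose size does not vanish with $\eta\lambda$.

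The equilibrium results in~\cite{reconciling,wan} rely on steady gradient statistics, so they do not conflict with ours. Lyu et al.~\cite{lyu} derive a sharpness-reduction flow for runs that begin close to a minimizer and close to the threshold. Item 3 of Corollary~\ref{cor} shows that, for a nondegenerate loss and a fixed initial density, training does not settle at the threshold within $\mathcal O(1/\eta\lambda)$ steps. The two-step expansion in Lemma~\ref{lem:edge} follows the self-stabilization calculations of~\cite{lyu,damian}. The norm threshold of~\cite{criticality} corresponds to sharpness $2$. Gao et al.~\cite{gao} bound the onset and duration of a spike in batch-normalized linear regression without weight decay.

\paragraph{Growing steps and delayed bifurcations.} The reduction~\eqref{eq:exp} is from~\cite{exponential}. Cl\'ement and Steinerberger~\cite{clement} use the dilogarithm to study exponentially increasing steps on quadratics, where the modes do not interact. Delayed loss of stability in analytic systems, and its study along level curves in complex time, are classical~\cite{neishtadt}. For maps, see~\cite{baesens,fruchard,fs}.

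Contour summation and gluing by Cauchy integrals are standard tools in that subject. The particular ingredients needed here are Lemma~\ref{lem:path} and the class $\A$. Together they show that one contour serves every Hessian eigenvalue, even when several multipliers pass through zero.

\paragraph{Randomness in deterministic systems.} Probabilistic limits caused by a sensitive phase are known for separatrix crossing~\cite{separatrix}. Our induction over curves is modeled on the standard pairs of Dolgopyat; see~\cite{pairs}. The proof of Theorem~\ref{thm:generic} follows the local perturbation method used for the Kupka--Smale theorem.

\end{document}
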